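# The Cost of Representing Excisive Hierarchical Clustering Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representability describes a hierarchical clustering method for asymmetric networks by a collection of example networks, called representers. We show that very simple methods can require enormous collections. Our example is obtained from semi-reciprocal clustering with chains of $t$ nodes by reclustering each cluster until nothing changes. It is admissible, excisive, linear scale preserving, stable, and computable in polynomial time. For $t=2$, one two-node representer describes it. For every fixed $t\ge4$, the representers needed for networks with $n$ nodes have $n^{\Theta(n)}$ nodes in total, and for $t=3$ they have at least exponentially many. For every $t\ge3$, some representer must also have treewidth at least proportional to $n$. The lower bounds are unconditional, allow representers of any size and weights, and persist when the output may be distorted by any fixed factor.

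## I. Introduction

The axiomatic study of clustering asks for two things: properties that a reasonable method should have, and a construction of the methods that have them. For asymmetric networks, the axioms of value and transformation define the admissible methods, which range from reciprocal to nonreciprocal clustering [2]. Carlsson, Mémoli, Ribeiro, and Segarra [1] add the properties of excisiveness and linear scale preservation. Their main theorem, which builds on a result for metric spaces [4] and is developed further in [5], states that the admissible methods with these properties are the ones generated by representers. Its proof turns every cluster of every network into a representer. Yet reciprocal clustering needs only one representer, and nonreciprocal clustering needs only the directed cycles. One may therefore hope that a simple method always has an economical representation.

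We show that this hope fails for the canonical repair of an example in [1]. Semi-reciprocal clustering [3] is used there to show that admissibility does not imply excisiveness. In Section III we make it excisive in the least possible way. In Section IV we define $s_t(n)$, the smallest total number of nodes in a collection that reproduces the repaired method on networks with at most $n$ nodes and never merges too early on any network. Our main result, proved in Section VI, is that for large $n$

$$2^{n/36-3}\le s_3(n)\le n^{4n},\qquad n^{n/(9t^2)}\le s_t(n)\le n^{2(t-1)n}\quad(t\ge4).\tag{1}$$

Thus, for $t\ge4$, listing all minimal clusters is optimal up to the constant in the exponent. In Section VII we show that the representers must also have large treewidth. It follows that the matrix formulas used for the methods in [3] cannot express the repaired method.

The closest earlier results are qualitative. Nonreciprocal clustering needs infinitely many representers [1]. Agdur [7] gives a scheme without a finite representation for undirected graphs and injective maps. In both examples, representers of polynomial total size suffice for $n$ nodes. Mémoli and Pinto [6] show that the symmetrization behind semi-reciprocal clustering with $t=3$ is not representable, and they introduce representers with marked nodes to describe it. We know of no earlier superpolynomial lower bound on the size of a representation. Section VII is related in spirit to the theorem of Dawar and Kreutzer [8] that some homomorphism-closed fixed-point queries cannot be written in Datalog.

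Counting clusters does not prove (1), because one large representer can be folded onto many different networks. In Section V we introduce linear colorings that pull back along every such folding. A representer admits nonconstant colorings for only a few values of a parameter, whereas small networks realize very many values. The idea is borrowed from Fox colorings of knots, whose existence is governed by the determinant and the Alexander polynomial [9].

## II. Preliminaries

A network $N=(X,A_X)$ is a finite set with a function $A_X:X\times X\to\mathbb R_+$ that vanishes exactly on the diagonal. A hierarchical clustering method $\mathcal H$ assigns to it an ultrametric $u_X$ on $X$. The clusters at resolution $\delta$ are the classes of the relation $u_X\le\delta$. We use the following properties from [1]. A method with the first two is called *admissible*.

*(A1) Value.* If $X=\{p,q\}$, then $u_X(p,q)=\max(A_X(p,q),A_X(q,p))$.

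*(A2) Transformation.* A map between networks that increases no dissimilarity increases no value of the output ultrametric.

*(P1) Excisiveness.* On the subnetwork induced by any cluster, the method outputs the restriction of $u_X$.

*(P2) Linear scale preservation.* Multiplying $A_X$ by $\alpha>0$ multiplies $u_X$ by $\alpha$.

### A. Representers

A *representer* $\omega=(X_\omega,A_\omega)$ is a finite set of at least two nodes, with positive dissimilarities defined on a set $\operatorname{dom}(A_\omega)$ of ordered pairs of distinct nodes. The undirected graph formed by these pairs must be connected. For a nonempty collection $\Omega$ of representers, put

$$\lambda^\Omega_X(x,x')=\inf_{\omega\in\Omega}\ \min_{\substack{\phi:X_\omega\to X\\ x,x'\in\operatorname{Im}\phi}}\ \max_{(y,y')\in\operatorname{dom}(A_\omega)}\frac{A_X(\phi(y),\phi(y'))}{A_\omega(y,y')}.\tag{2}$$

The inner maximum is the *expansion constant* of $\phi$. The output $u^\Omega_X(x,x')$ is the minimum of $\max_j\lambda_X^\Omega(x_j,x_{j+1})$ over all chains $x=x_0,\dots,x_l=x'$. A method is *representable* if it equals $u^\Omega$ for some collection with uniformly bounded dissimilarities.

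All our digraphs are finite and have a self-arc at every node. A *homomorphism* is a map that sends arcs to arcs, so it may identify adjacent nodes. We write $N_\delta$ for the digraph on $X$ whose arcs are the pairs with $A_X(x,x')\le\delta$. A weakly connected digraph is regarded as a representer by giving dissimilarity 1 to its arcs between distinct nodes. A map from it to $N$ has expansion constant at most $\delta$ exactly when it is a homomorphism to $N_\delta$.

### B. Semi-reciprocal clustering

Fix $t\ge2$, and write $k=t-1$ throughout. A *loop* in a digraph is a sequence $(x_j)_{j\in\mathbb Z/2k}$ with an arc from $x_j$ to $x_{j+1}$ for every $j$. Nodes may repeat. The nodes $x_j$ and $x_{j+k}$ of a loop are called *opposite*. Two nodes are *tied* if they are joined by a chain in which each consecutive pair is opposite on some loop.

Two nodes are opposite precisely when each reaches the other through a directed chain of at most $t$ nodes. Hence the semi-reciprocal ultrametric of [3] is

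$$u_X^{\mathrm{SR}(t)}(x,x')=\min\{\delta: x\text{ and }x'\text{ are tied in }N_\delta\}.\tag{3}$$

For $t=2$ this is reciprocal clustering.

## III. Excised Semi-Reciprocal Clustering

For $t\ge3$, the loops that tie a cluster together may pass outside it. On a directed cycle with $2k$ nodes, for example, the clusters are the opposite pairs, and each falls apart when it is examined alone. We remove this defect by requiring the loops to stay inside.

Call a digraph *cohesive* if all its nodes are tied. Call a set of nodes cohesive if the subdigraph it induces is cohesive. Define the *excised semi-reciprocal method* $\mathcal H^{\mathrm E(t)}$ by

$$u_X^{\mathrm E(t)}(x,x')=\min\{\delta: x\text{ and }x'\text{ lie in a cohesive set of }N_\delta\}.\tag{4}$$

**Proposition 1.** *The method $\mathcal H^{\mathrm E(t)}$ is admissible, excisive, and linear scale preserving. It is represented by the cohesive digraphs with at least two nodes, and it can be computed in $O(tn^5)$ operations on networks with $n$ nodes. Among the excisive methods satisfying $u_X\ge u_X^{\mathrm{SR}(t)}$ on all networks, it has the smallest ultrametrics.*

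**Proof.** Singletons are cohesive, and the union of two intersecting cohesive sets is cohesive. Hence (4) is an ultrametric, and its clusters at resolution $\delta$ are the maximal cohesive sets of $N_\delta$.

A two-node digraph is cohesive exactly when both arcs between its nodes are present, which gives (A1). Homomorphisms send loops to loops, and therefore cohesive sets to cohesive sets, which gives (A2). If $x,x'$ lie in a cluster, then a set attaining the minimum in (4) lies in that cluster too, which gives (P1). Property (P2) is immediate.

Two distinct nodes lie in a cohesive set of $N_\delta$ exactly when they lie in the homomorphic image of a cohesive digraph. For the stated collection we thus have $\lambda^\Omega_X=u_X^{\mathrm E(t)}$. This is already an ultrametric, so it equals $u_X^\Omega$.

To compute the output, start with the one-block partition and run through the values $\delta$ of $A_X$ in decreasing order. At each value, repeatedly replace every block by the classes of tied nodes in the subdigraph of $N_\delta$ that it induces, until nothing changes. No cohesive set of $N_\delta$ has been split at that point, and all blocks are cohesive, so the blocks are the clusters. There are at most $n^2+n$ rounds in total, and Boolean matrix products carry out each in $O(tn^3)$ operations.

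Finally, $u_X^{\mathrm E(t)}\ge u_X^{\mathrm{SR}(t)}$ by (3) and (4). Let $\mathcal H$ be any excisive method with this property, and let $B$ be one of its clusters at resolution $\delta$. On the subnetwork induced by $B$, its output is at most $\delta$, and hence so is the semi-reciprocal output. Thus $B$ is cohesive in $N_\delta$, which proves $u_X^{\mathrm E(t)}\le u_X$. ∎

The repeated splitting is the familiar procedure for finding common connected components [10]. Since all representer dissimilarities equal 1, the proof of [1, Theorem 3] shows that $\mathcal H^{\mathrm E(t)}$ is 1-Lipschitz for the Gromov–Hausdorff distance between networks. The method therefore has every practical property considered in [1] and [5].

## IV. Size of Representations

The *size* of a collection is $\|\Omega\|=\sum_{\omega\in\Omega}|X_\omega|$. Let $s_t(n)$ be the least size of a collection such that $u_X^\Omega\ge u_X^{\mathrm E(t)}$ on all networks, with equality whenever $|X|\le n$. The inequality holds for every subcollection of every representation of $\mathcal H^{\mathrm E(t)}$. Hence $s_t(n)$ bounds from below the part of any representation that is needed for $n$ nodes.

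**Proposition 2.** *For $n\ge2$ we have $s_t(n)\le n^{2kn}$.*

**Proof.** A cohesive digraph with $m$ nodes has a spanning tree of opposite pairs. It remains cohesive if we keep only the self-arcs and the arcs of one loop for each tree edge. It therefore suffices to take the cohesive digraphs on $\{1,\dots,m\}$, for $2\le m\le n$, that are formed by $m-1$ loops. Their total size is at most $\sum_{m\le n}m\cdot m^{2k(m-1)}\le n^{2kn}$. ∎

This bound looks wasteful. Indeed, $s_2(n)=2$, and the directed cycle $C_n$ alone reproduces nonreciprocal clustering on $n$ nodes. Moreover, for $k\ge2$ the cycle $C_{2k-1}$ is cohesive, since $k$ and $2k-1$ are coprime. This gives

$$u_X^{\{C_{2k}\}}\le u_X^{\mathrm{SR}(t)}\le u_X^{\mathrm E(t)}\le u_X^{\{C_{2k-1}\}},$$

so our method lies between two methods that have one small representer each.

We prove the lower bounds under requirements weaker than those defining $s_t(n)$. For a real number $K\ge1$, call $\Omega$ *$(n,K)$-accurate* if the following hold.

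*(C1) No early merging.* On every network, $u_X^{\mathrm{SR}(t)}\le K\,u_X^\Omega$.

*(C2) No late merging.* On every network with at most $n$ nodes, $u_X^\Omega\le K\,u_X^{\mathrm E(t)}$.

The next proposition removes the weights and the factor $K$ from the problem. For $\omega\in\Omega$, let $F_\omega$ be the digraph on $X_\omega$ whose arcs are the self-arcs and the pairs with $A_\omega\le K$.

**Proposition 3.** *If $\Omega$ is $(n,K)$-accurate, then every $F_\omega$ is cohesive. Moreover, any two nodes of a cohesive digraph $G$ with at most $n$ nodes are joined by a chain in which each consecutive pair lies in the image of a homomorphism $F_\omega\to G$ for some $\omega\in\Omega$.*

**Proof.** Complete $\omega$ to a network $N$ by assigning $K+1$ to the undefined pairs of distinct nodes. The identity map shows that $u^\Omega\le1$ on $N$. By (C1), the digraph $N_K=F_\omega$ is cohesive.

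Next turn $G$ into a network by assigning 1 to its arcs between distinct nodes and $K^2+K+1$ to its non-arcs. On this network $u^{\mathrm E(t)}\le1$, so $u^\Omega\le K$ by (C2). Any two nodes are therefore joined by a chain whose consecutive pairs lie in images of maps with expansion constant at most $K+1$. Such a map sends each arc of $F_\omega$ to a pair of dissimilarity at most $K^2+K$, that is, to an arc of $G$. ∎

## V. Colorings

From now on $k\ge2$. Let $2^e$ be the largest power of two dividing $k$, and put

$$\nu=\exp(\pi i/2^e),\qquad w_0=\frac1{1-\nu}.$$

Then $\nu^k=-1$ and $\sum_{j=0}^{k-1}\nu^j=2w_0$. If $k\ge3$, our coefficient ring is $R=\mathbb C$. If $k=2$, then $\nu=i$, and we use the rings $R=\mathbb Z[i]/(q)$ for odd $q\ge3$. In both cases $2$ and $1-\nu$ are invertible in $R$. Let

$$U=R[z]/(1+z+\dots+z^{k-1}).$$

This ring contains $R$, is a free $R$-module of rank $k-1$, and satisfies $z^k=1$.

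Let $P:U\to U$ be $R$-linear. A *$P$-coloring* of a digraph is a map $f$ from its nodes to $U$ such that for each loop $(x_j)$ there is $\rho\in U$ with

$$f(x_{j+k})-f(x_j)=\nu^jP(z^{-j}\rho)\quad\text{for all }j,\tag{5}$$

$$\sum_{j=0}^{2k-1}z^jf(x_j)=0.\tag{6}$$

Both sides of (5) change sign when $j$ increases by $k$, so it suffices to check $0\le j<k$. Given (5), condition (6) is equivalent to

$$2\sum_{j=0}^{k-1}z^jf(x_j)+\sum_{j=0}^{k-1}\nu^jz^jP(z^{-j}\rho)=0.\tag{7}$$

Three facts follow from the definition.

1. The conditions hold, with $\rho=0$, on any loop on which $f$ is constant. They are unaffected by adding a constant to $f$.
2. If they hold for a loop $(x_j)$, they hold for its rotation $(x_{j+1})$, with $\nu z^{-1}\rho$ in place of $\rho$.
3. If $f$ is a $P$-coloring of $G$ and $\phi:F\to G$ is a homomorphism, then $f\circ\phi$ is a $P$-coloring of $F$.

**Example 1 (squares).** Take $k=2$ and $P=\mathrm{id}$, so that $z=-1$. Over the complex numbers, (5) and (6) would say that each loop is drawn as a square with a fixed orientation. A diagonal of such a square is $1\pm i$ times a side. In a drawing with Gaussian integer coordinates, tied nodes are therefore congruent modulo $1+i$. Infinite descent then shows that every such drawing of a cohesive digraph is constant. Modulo an odd number, however, nonconstant drawings can exist.

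We say that $P$ has *ratio* $w\in R$ if

$$P(1)=1\qquad\text{and}\qquad\sum_{j=0}^{k-1}\nu^jz^jP(z^{-j})=2w.\tag{8}$$

The identity has ratio $w_0$. For $k\ge3$ we can deform it to obtain any ratio.

To do so, note that $(1-\nu z)\sum_{j=0}^{k-1}(\nu z)^j=2$, so the element $v=(\nu z-\nu^2z^2)^{-1}$ exists in $U$. Define a linear map $M:U\to U$ by

$$M(z^{-1})=v,\qquad M(z^{-2})=-v,\qquad M(z^{-j})=0\ \text{ for the other }j\in\{0,\dots,k-1\}.$$

This is consistent, because the only linear relation among these $k$ spanning elements is that their sum vanishes. We have $M(1)=0$ and $\sum_{j=0}^{k-1}\nu^jz^jM(z^{-j})=1$. Consequently,

$$P_w=\mathrm{id}+2(w-w_0)M\tag{9}$$

has ratio $w$ for every $w\in\mathbb C$.

### A. One digraph is colorable for few parameters

**Proposition 4.** *Let $F$ be a cohesive digraph with $m\ge2$ nodes.*

*(a) If $k=2$, there is a nonzero $\Delta\in\mathbb Z[i]$ with $|\Delta|\le4^m$ such that $\Delta\,(f(x)-f(x'))=0$ for every odd $q\ge3$, every $\mathrm{id}$-coloring $f$ of $F$ over $\mathbb Z[i]/(q)$, and all nodes $x,x'$.*

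*(b) If $k\ge3$, then $F$ has a nonconstant $P_w$-coloring for at most $2(k-1)(m-1)$ values $w\in\mathbb C$.*

**Proof.** Choose a spanning tree of opposite pairs. For each tree edge, choose a loop in which that pair is $(x_0,x_k)$. Fix a root. By subtracting a constant, we may restrict attention to colorings that vanish at the root.

Suppose first that $P=\mathrm{id}$. Then (5) gives $\rho=f(x_k)-f(x_0)$, and multiplying (7) by $(1-\nu)/2$ yields

$$f(x_k)-f(x_0)=(\nu-1)\sum_{j=0}^{k-1}z^jf(x_j).\tag{10}$$

Write (10) for the $m-1$ chosen loops in the basis $1,z,\dots,z^{k-2}$. We obtain a square homogeneous system of order $(k-1)(m-1)$ in the values of $f$ away from the root. Its matrix has entries in $\mathbb Z[\nu]$ and does not depend on $q$. Let $\Delta$ be its determinant.

The minimal polynomial of $\nu$ is $Y^{2^e}+1$, so $\nu\mapsto1$ defines a ring homomorphism $\mathbb Z[\nu]\to\mathbb F_2$. Under this homomorphism, the system says that $f$ takes equal values at the two ends of every tree edge. Its only solution is then zero. Hence $\Delta$ has nonzero image in $\mathbb F_2$, and so $\Delta\ne0$.

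For $k=2$, equation (10) reads $f(x_2)-if(x_0)+(i-1)f(x_1)=0$. The absolute values in each row sum to less than 4, so $|\Delta|\le4^m$. Multiplying the system by its adjugate matrix shows that $\Delta f(x)=0$ for all $x$. This proves (a).

For (b), introduce an additional unknown $\rho\in U$ for each chosen loop. Impose (7) and the case $j=0$ of (5), with $P=P_w$. This is a square homogeneous system of order $2(k-1)(m-1)$ whose entries are affine functions of $w$. At $w=w_0$ it implies (10), hence $f=0$, and then every $\rho$ is zero. Its determinant is therefore a nonzero polynomial in $w$ of degree at most $2(k-1)(m-1)$. A nonconstant coloring gives a nonzero solution, so it can exist only at a root of this polynomial. ∎

### B. Building colorable digraphs

Consider a finite set of *sites* and a list of $T$ triples $(a,b,c)$ of sites, in which every site occurs. The entries of a triple need not be distinct. We build a digraph in two steps.

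First, for each triple, take a new directed cycle $x_0,\dots,x_{2k-1}$. Assign site $a$ to $x_0$, site $b$ to $x_k$, and site $c$ to all its other nodes. We call these $T$ cycles *basic*, and we call the nodes $x_0,\dots,x_k$ their *ports*.

Second, for each site, list its ports in any order. Join consecutive ports by a new path with $2k$ edges, each carrying arcs in both directions. The interior nodes of these paths are assigned the same site.

**Claim 1.** *This digraph has at most $2t^2T$ nodes. Each of its loops either uses only path arcs and self-arcs, or is a rotation of a basic cycle. If the pairs $\{a,b\}$ of the triples connect all sites, the digraph is cohesive.*

**Proof.** The number of nodes is at most $2kT+(k+1)(2k-1)T\le2t^2T$.

A loop that uses an arc of a basic cycle has at most $2k-1$ other steps, so it cannot cross a connecting path. Whenever it enters such a path, it returns to the port it left. Its steps on basic cycles thus form a nonempty closed walk in a single directed cycle of length $2k$, and this takes all $2k$ steps.

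Neighbors on a connecting path are opposite on a loop padded with self-arcs. On a basic cycle, the node $x_{k+j}$ is opposite to the port $x_j$, which has the same site when $0<j<k$. Hence all nodes with a given site are tied. Each basic cycle also ties its sites $a$ and $b$, which proves the last assertion. ∎

These digraphs can carry out arithmetic. A *closed $w$-recurrence* of length $T\ge1$ is a sequence $y_{-1}=0,\ y_0=1,\ y_1,\dots,y_T$ in $R$ with two properties. For each $0\le j<T$,

$$y_{j+1}=y_l+\mu\,(y_j-y_l)\tag{11}$$

for some *anchor* $y_l$ with $-1\le l<j$ and some *multiplier* $\mu\in\{w,1-w\}$, both of which may depend on $j$. In addition, $y_T=y_s$ for some $-1\le s<T$.

**Proposition 5.** *Suppose that $P$ has ratio $w$ and that there is a closed $w$-recurrence of length $T$. Then some cohesive digraph with at most $2t^2T$ nodes has a $P$-coloring that takes both values 0 and 1.*

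**Proof.** Take the sites $-1,0,\dots,T-1$, and read the index $T$ as $s$. For step $j$, use the triple $(l,j,j+1)$ if $\mu=w$, and $(j,l,j+1)$ otherwise. Every site $j\ge0$ is paired with an earlier site, so the digraph is cohesive by Claim 1. By (11), every triple $(a,b,c)$ satisfies

$$y_c=y_a+w(y_b-y_a).\tag{12}$$

Give the color $y_a$ to all ports and path nodes of site $a$. On the basic cycle of $(a,b,c)$, put $\rho=y_b-y_a$ and color the remaining nodes by

$$f(x_{k+j})=y_c+\nu^jP(z^{-j}\rho),\qquad0<j<k.$$

Condition (5) holds by definition for $0<j<k$. It holds for $j=0$ because $\rho\in R$ and $P(1)=1$. By (8) and the identity $z+\dots+z^{k-1}=-1$, the left side of (7) equals $2(y_a-y_c)+2w\rho$. This vanishes by (12).

The coloring conditions thus hold on all basic cycles and their rotations. By Claim 1, $f$ is constant on every other loop. ∎

## VI. Lower Bounds on Size

By Proposition 3, a nonconstant coloring of a small cohesive digraph pulls back to a nonconstant coloring of some representer. It remains to find many parameters with short closed recurrences.

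### A. Chains of three nodes

**Theorem 1.** *Let $t=3$ and $n\ge108$. For every $K\ge1$, every $(n,K)$-accurate collection satisfies $\|\Omega\|\ge2^{n/36-3}$.*

**Proof.** We may assume that $\Omega$ is finite. Each $F_\omega$ is cohesive by Proposition 3, so Proposition 4(a) provides a number $\Delta_\omega$. The product $D=\prod_\omega\Delta_\omega$ is a nonzero Gaussian integer with $|D|\le4^{\|\Omega\|}$.

Put $r=\lfloor n/36\rfloor\ge3$. Let $q$ be odd with $3\le q<2^r$, and write

$$q=1+\sum_{j=0}^{r-1}b_j2^j,\qquad b_j\in\{0,1\},\quad b_0=0.$$

Work in $\mathbb Z[i]/(q)$ with $P=\mathrm{id}$, whose ratio is $w_0=(1+i)/2$. Since $w_0(1-w_0)=1/2$, two steps of (11) with anchor $b$ and multipliers $w_0$ and $1-w_0$ send $y$ to $(y+b)/2$. Perform these double steps with the anchors $b_0,\dots,b_{r-1}$, which are available as $y_{-1}=0$ and $y_0=1$. We reach $y_{2r}=q/2^r=0$, so the recurrence is closed.

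Proposition 5 gives a cohesive digraph with at most $36r\le n$ nodes and a coloring that takes the values 0 and 1. Join a node of color 0 to a node of color 1 by a chain as in Proposition 3. Pulling the coloring back shows that each consecutive color difference is annihilated by some $\Delta_\omega$, and hence by $D$. The differences sum to 1, so $q$ divides $D$.

The real and imaginary parts of $D$ are therefore divisible by every odd number below $2^r$, and thus by $\operatorname{lcm}(1,\dots,2^r)/2^r$. It is known that $\operatorname{lcm}(1,\dots,m)\ge2^m$ for $m\ge7$ [11]. We conclude that $4^{\|\Omega\|}\ge2^{2^r-r}$, and so

$$\|\Omega\|\ge(2^r-r)/2\ge2^{r-2}\ge2^{n/36-3}.\qquad∎$$

### B. Longer chains

For $t\ge4$ the ratio is a free parameter. This allows each step of a recurrence to store a digit from a large alphabet.

**Theorem 2.** *Let $t\ge4$, and let $n$ be sufficiently large in terms of $t$. For every $K\ge1$, every $(n,K)$-accurate collection satisfies $\|\Omega\|\ge n^{n/(9t^2)}$.*

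**Proof.** Put $r=\lfloor n/(4t^2)\rfloor-1$ and $h=\lfloor\sqrt r/10\rfloor\ge1$. Fix a word $(d_1,\dots,d_r)\in\{0,\dots,h-1\}^r$. For a real number $w\in[0,1/(8h)]$, define a recurrence in three stages.

1. Take $r$ steps with anchor 0 and multiplier $1-w$. This gives $y_j=(1-w)^j$ for $0\le j\le r$.
2. Take $r$ steps with multiplier $w$ and anchors $y_{2d_1},\dots,y_{2d_r}$. These anchors are available because $2h-2<r$.
3. Take one step with anchor 0 and multiplier $w$, so that $y_{2r+1}=wy_{2r}$.

In the second stage, digit $d$ applies the map

$$\psi_d(y)=wy+(1-w)^{2d+1}.$$

Since $(1-w)^{2d+1}\ge1-2hw\ge3/4$, this map sends $[0,1]$ into $[3/4,1]$. The recurrence is closed whenever $y_{2r+1}=y_r$, that is, whenever

$$w\,y_{2r}=(1-w)^r.\tag{13}$$

We first show that (13) has a solution for every word. Both sides are polynomials in $w$. At $w=0$ the left side is smaller. At $w=1/(8h)$ the left side is at least $3/(32h)$, whereas

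$$(1-w)^r\le\frac1{1+rw}<\frac{8h}{r}\le\frac8{100h}<\frac3{32h}.$$

Hence (13) holds at some $w\in(0,1/(8h))$.

We next show that two different words cannot share such a solution. For fixed $w\in(0,1/(8h))$, the intervals $\psi_d([0,1])$ have length $w$. Consecutive left endpoints differ by

$$(1-w)^{2d+1}\,w(2-w)\ge\tfrac34\cdot\tfrac{15}8\,w>w,$$

so the intervals are disjoint. Each $\psi_d$ is injective. The value $y_{2r}$ therefore determines $d_r$, then $d_{r-1}$, and so on. By (13), $w$ determines $y_{2r}$, and thus the whole word.

We have found $h^r$ distinct values of $w$ with a closed recurrence of length $2r+1$. For each of them, Proposition 5 gives a cohesive digraph with at most $2t^2(2r+1)\le n$ nodes and a nonconstant $P_w$-coloring. By Proposition 3, this coloring is nonconstant on a homomorphic image of some $F_\omega$, so it pulls back to a nonconstant $P_w$-coloring of $F_\omega$. Proposition 4(b) now yields

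$$h^r\le2(k-1)\|\Omega\|.$$

Since $r\log h=(1/(8t^2)+o(1))\,n\log n$, the theorem follows. ∎

Theorems 1 and 2, together with Proposition 2, prove (1). Neither lower bound depends on $K$, so the permitted distortion may even grow with $n$. Also, (C2) was used only on networks where the semi-reciprocal ultrametric equals 1 on all pairs of distinct nodes. The cost is thus incurred on inputs for which semi-reciprocal clustering needed no repair.

## VII. Treewidth of Representers

A large collection might still consist of simple pieces assembled by a short rule. We now exclude this possibility for tree-like assemblies.

Recall that a *tree decomposition* of a graph is a tree of node sets, called bags, such that every node and every edge lies in a bag and the bags containing any given node form a subtree. The *treewidth* is the least possible size of a largest bag, minus one. For a representer, we use the undirected graph formed by $\operatorname{dom}(A_\omega)$.

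For a prime $p$, join each $j\in\mathbb F_p$ to $j+1$, $j-1$, and $j^{-1}$, where $0^{-1}=0$. These graphs form an expander family [12, Section 2.2]: a set $J$ with $|J|\le p/2$ is left by at least $3\varepsilon|J|$ edges, for an absolute constant $0<\varepsilon\le1$. Equally many edges leave $J$ by the steps $+1$ and $-1$. Writing $\partial J=\{j+1,\,j^{-1}:j\in J\}\setminus J$, we obtain

$$|\partial J|\ge\varepsilon|J|\qquad\text{whenever }|J|\le p/2.\tag{14}$$

**Theorem 3.** *Let $t\ge3$, and let $n$ be sufficiently large in terms of $t$. Every $(n,K)$-accurate collection, finite or infinite, contains a representer of treewidth at least $\varepsilon n/(48t^2)-1$.*

**Proof.** By Bertrand's postulate, choose a prime $p$ with $n/(4t^2)\le p\le n/(2t^2)$. Build $G$ as in Section V-B from the sites $\mathbb F_p$ and the triples $(j,j+1,j^{-1})$. By Claim 1, it is cohesive and has at most $n$ nodes.

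For $J\subseteq\mathbb F_p$, call two sites *$J$-equivalent* if they are connected by pairs $\{j,j+1\}$ with $j\in J$. Distinct sites outside $J$ are never $J$-equivalent.

Consider a homomorphism $\phi:F_\omega\to G$. By the site of $x\in X_\omega$ we mean the site of $\phi(x)$. For $B\subseteq X_\omega$, let $J(B)$ be the set of $j$ such that some loop inside $B$ is mapped onto the $j$th basic cycle. By Claim 1, opposite nodes of a loop inside $B$ have $J(B)$-equivalent sites. Moreover, every element of $\partial J(B)$ is the site of a node in $B$.

We first find $\omega$ and $\phi$ with $|J(X_\omega)|>p/2$. Since $F_\omega$ is cohesive, all its sites are $J(X_\omega)$-equivalent, so $|\partial J(X_\omega)|\le1$. If $|J(X_\omega)|\le p/2$, then (14) gives $|J(X_\omega)|\le1/\varepsilon$. Each $j\in J(X_\omega)$ then satisfies $j^{-1}=j+s$ for an integer $s$ with $|s|\le1/\varepsilon$. At most $4/\varepsilon+3$ elements of $\mathbb F_p$ satisfy such an equation. On the other hand, Proposition 3 shows that all sites are equivalent under the union of the sets $J(X_\omega)$, taken over all $\omega$ and $\phi$. This union therefore has at least $p-1$ elements. For large $p$, the desired $\omega$ and $\phi$ exist, and we fix them.

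Take a rooted tree decomposition of $\omega$ with bags of size at most $\tau$. It is also a tree decomposition of $F_\omega$. We show that $\tau\ge\varepsilon p/12$, and for this we may assume $\tau\le p/4$.

Choose a lowest bag $S$ such that the union $V$ of the bags at or below it satisfies $|J(V)|>p/2$. For each child of $S$, let $B_l$ be the union of the bags in the subtree of that child, with $S$ removed. The sets $B_l$ are disjoint, satisfy $|J(B_l)|\le p/2$, and have no outside neighbors except in $S$.

A loop inside $V$ either meets $S$ or lies in one $B_l$. The basic cycles are disjoint, so loops meeting $S$ account for at most $\tau$ of them. Hence $|\bigcup_lJ(B_l)|>p/4$. Take one $B_l$ with $|J(B_l)|\ge p/4$ if there is one, and otherwise add the sets $B_l$ one at a time. Either way, we obtain a union $B$ of such sets with

$$p/4\le|J(B)|\le p/2.$$

In particular, $B\ne X_\omega$. Given $x\in B$, follow a chain of opposite pairs from $x$ to a node outside $B$. The first loop along this chain that is not contained in $B$ must meet $S$. The site of $x$ is thus $J(B)$-equivalent to a site occurring on a loop that meets $S$. By Claim 1, the loops through any one node involve at most three sites altogether. The sites of $B$ therefore lie in at most $3\tau$ equivalence classes, and

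$$\varepsilon p/4\le|\partial J(B)|\le3\tau.$$

This gives $\tau\ge\varepsilon p/12\ge\varepsilon n/(48t^2)$. ∎

Reciprocal, nonreciprocal, and semi-reciprocal clustering are computed in [3] by formulas in the min-max dioid algebra. Define a *dioid formula* to be a fixed expression built from $A_X$ by transposition, entrywise minimum and maximum, the product $[B\otimes C]_{xx'}=\min_y\max(B_{xy},C_{yx'})$, and the closure $\min_{l\ge1}B^{\otimes l}$.

**Proposition 6.** *For $t\ge3$, no dioid formula equals $u_X^{\mathrm E(t)}$ on all networks.*

**Proof.** By induction, every formula has a family of digraphs with two terminals such that its $(x,x')$ entry is at most $\delta$ exactly when some member maps homomorphically to $N_\delta$ with its terminals sent to $x,x'$. For $A_X$, take a single arc. Transposition exchanges the terminals, and a minimum unites two families. A maximum composes members in parallel, while products and closures compose them in series. All members are series-parallel, so they have treewidth at most two.

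Suppose that a formula equals $u^{\mathrm E(t)}$. View a member of its family as a network, with dissimilarity 1 on arcs between distinct nodes and 2 on non-arcs. The entry at its terminals is at most 1, so by (4) the terminals lie in a cohesive induced subdigraph. Choose one such subdigraph from each member, and let $\Omega$ be the resulting collection.

The defining property of the family gives $\lambda^\Omega\le u^{\mathrm E(t)}$, and cohesiveness gives the reverse inequality. Thus $\Omega$ is $(n,1)$-accurate for every $n$, and all its representers have treewidth at most two. This contradicts Theorem 3. ∎

## VIII. Conclusion

We exhibited a stable, polynomial-time, excisive method for which the generative model of [1] admits no economical form. For $t\ge4$, its representation on networks with $n$ nodes has size $n^{\Theta(n)}$. Weights, large representers, and approximation do not reduce this order of growth. For every $t\ge3$, the representers must also have at least linear treewidth. The factorization into a symmetrizing map and single linkage therefore cannot be evaluated efficiently by running through a list of representers, even though the method itself is easy to compute.

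Two questions remain open. For $t=3$, our bounds on $\log s_3(n)$ differ by a factor of order $\log n$, because the deformation (9) needs $k\ge3$. In addition, we required (C1) on networks of every size, as any part of a true representation must satisfy. We do not know whether much smaller collections exist if they are allowed to merge too early on networks with more than $n$ nodes.
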